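\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}

\begin{document}

\title{Asymptotically Optimal Coded Distributed Computing with $K^{r^{o(1)}}$ Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded distributed computing maps each input file at $r$ of $K$ nodes in order to reduce the traffic of the Shuffle phase. The hypercube design of Woolsey, Chen and Ji approaches the optimal communication load as $r$ grows, but it requires $(K/r)^r$ files. We show that the exponent need not be proportional to $r$. For every $\delta>0$ there is $c>0$ such that the following holds for all sufficiently large $r$ and all $K>r$. 1) If each output function is reduced at one node, then $K^{r^\delta}$ files suffice for a load within a factor $1+r^{-c}$ of the information theoretic optimum. 2) If each output function is reduced at $r$ nodes, then $K^{r^\delta}$ files and functions suffice for a load of at most $\frac12+\frac{1+r^{-c}}{4r-2}$. This exceeds the load of the original hypercube design by at most $O(r^{-1-c})$. Both schemes use only XORs of whole intermediate values. In the first setting we also show that, for fixed $r$ and equal storage, a one-shot shuffle with coding gain $g$ needs $\Omega(K^g)$ files. The results are asymptotic, and our threshold on $r$ is very large.
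\end{abstract}

\section{Introduction}

In a MapReduce job \cite{dean}, $K$ nodes compute intermediate values from the input files they store, exchange these values, and reduce them to the outputs of $Q$ functions. The exchange, called the Shuffle phase, often dominates the running time. Li {\em et al.} \cite{li} showed that it can be shortened by mapping each file at $r$ nodes and multicasting coded messages. When each function is reduced at $s=1$ node, the optimal communication load is
\begin{equation}\label{eq:opt}
L^*(r)=\frac1r\Big(1-\frac rK\Big).
\end{equation}
Their scheme needs $N=\binom Kr$ files and $Q=\binom Ks$ functions.

In \cite{hc}, Woolsey {\em et al.} reduced these requirements by placing the files on a hypercube with $d$ dimensions and side $x$, where $K=xd$ and $r=d$. For $s=1$ they obtained the load $\frac1{d-1}(1-\frac1x)$ with $N=x^d$, which is asymptotically optimal as $d\to\infty$. For $s=d$ they used $N=Q=x^d$ and obtained a load that tends to $\frac12+\frac1{4d-2}$ as $x\to\infty$. In both cases, $N$ is still a polynomial of degree $r$ in $K$.

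Many other designs have been proposed. In \cite{kr}, Konstantinidis and Ramamoorthy achieved the hypercube load for $s=1$ with $x^{d-1}$ files. Further schemes come from coded caching, through placement delivery arrays \cite{pda}, linear codes \cite{tang}, Ruzsa--Szemer\'edi graphs \cite{rs} and packet types \cite{pt}. All of these are {\em one-shot}: a node decodes each requested bit from a single XOR in which it knows all other terms. Limits of one-shot delivery were studied in \cite{finite,fixed}. For $s=d$, the hypercube shuffle was refined in \cite{casc}, with the same $N$, $Q$ and limiting load. In \cite{tdes}, Cheng {\em et al.} obtained the load $\frac{N-1}{2N}$ from $t$-designs. In that scheme any two files are stored at a common node, which forces $K\le r^2$.

{\em Contributions:} We lower the exponent $d$ in both main theorems of \cite{hc} to $d^\delta$, for any fixed $\delta>0$ and all sufficiently large $d$. For $s=1$, the load stays within a factor $1+r^{-c}$ of (\ref{eq:opt}), where $c=c(\delta)>0$ (Theorem~\ref{thm:1}). For $s=d$, the load exceeds that of \cite{hc} by at most $O(d^{-1-c})$, so the second-order term $\frac1{4d}$ is also preserved (Theorem~\ref{thm:2}). We do not match the hypercube loads exactly. The results hold for every $K>r$ and matter most when $K$ is much larger than $r$. For $s=1$, fixed $r$ and equal storage, we prove that the same load forces the exponent $(1-o(1))r$ on every one-shot scheme (Theorem~\ref{thm:3}).

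The main tool is a design that combines integer vectors of low rank with a binary linear code. The use of two characteristics goes back to Nagy \cite{nagy}, Frankl and Wilson \cite{fw} and Alon \cite{alon}, and Lubetzky and Stav \cite{ls} brought it to index coding. We also borrow the indexing of files by codewords \cite{tang,kr}, the division of a lattice into slabs \cite{fischer}, and the splitting of a shuffle into $K$ single-sender problems \cite{yapar}. The key step is a recursion that makes the binary code nearly lossless while the integer rank stays small.

\section{Network Model and Problem Formulation}

We use the model of \cite{li,hc} and write $[n]=\{1,\dots,n\}$. There are $K$ nodes, $N$ files of equal size and $Q$ output functions. Function $i$ is computed from the intermediate values $v_{i,j}\in\F^T$, one for each file $j$. In the {\em Map} phase, each node stores $M$ files and computes their intermediate values. In the {\em Shuffle} phase, each node multicasts functions of these values on a shared link. In the {\em Reduce} phase, each function $i$ is evaluated at $s$ nodes, each of which must recover $v_{i,j}$ for all $j$. Every node evaluates $sQ/K$ functions. A scheme must work for arbitrary intermediate values.

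The computation load is $r=KM/N$, the average number of nodes that store a file. If only the necessary intermediate values are counted, as \cite{hc} also considers, the computation load is at most $r$. The communication load $L$ is the number of transmitted bits divided by $QNT$. For $s=1$, the {\em coding gain} is $(1-r/K)/L$. Our schemes work for every $T$, and repeating them handles any multiples of the stated $N$ and $Q$.

\section{Sublattice Computing Approach ($s=1$)}

In the hypercube scheme, a message combines files that each differ from a lattice point in one coordinate. These steps generate the whole hypercube. We use steps that change several coordinates and generate only a small sublattice. Some receivers then lack side information, and they cancel the unknown terms by combining several messages.

\subsection{An Example (165 Dimensions)}\label{sec:ex1}

Let $U$ be the family of the $165$ three-element subsets of $[11]$. Define $b_u\in\Z^U$ by $b_u(u')=|u\cap u'|-1$. Since
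\[
3b_u(u')=\sum_{j\in u'}\big(3\cdot\mathbf 1[j\in u]-1\big),
\]
these vectors have rank at most $11$. For odd $x\ge3$, they generate a subgroup $\Gamma\subseteq\Z_x^U$ with at most $x^{11}$ points.

Take one file for each $z\in\Gamma$. A sender stores all files, and node $(u,j)\in U\times\Z_x$ stores those with $z(u)=j$. Fix $z\in\Gamma$ and a nonzero $\lambda\in\Z_x$. Let $X_u$ be the value that node $(u,z(u))$ requests from file $z+\lambda b_u$. The sender multicasts the $11$ sums $Y_j=\bigoplus_{u\ni j}X_u$. Node $(u,z(u))$ computes
\[
\bigoplus_{j\in u}Y_j=X_u\oplus\bigoplus_{u':\,|u\cap u'|=1}X_{u'}.
\]
If $|u\cap u'|=1$, then $b_{u'}(u)=0$, so this node stores file $z+\lambda b_{u'}$. Hence it recovers $X_u$. Since $b_u(u)=2$ is invertible modulo $x$, every request is served exactly once.

Letting each of the $K=165x+1$ nodes be the sender for one such batch gives $r=166$, coding gain $165/11=15$ and $N=O(K^{12})$. By Theorem~\ref{thm:3}, a one-shot scheme needs $\Omega(K^{15})$ files for this gain. The gain is still far below $r$, because a node obtains only one value from $11$ messages.

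\subsection{General Scheme for $s=1$}\label{sec:gen1}

We generalize the example so that a node obtains $t$ values from $R$ messages.

\begin{definition}
An $(R,t,a,H)$-{\em design} on a finite set $U$ consists of an $R$-dimensional space $V$ over $\F$, linear maps $f_u:V\to\F^t$, vectors $e_{u,i}\in V$, and {\em words} $b_{u,i}\in\Z^U$, for $u\in U$ and $i\in[t]$, such that:
\begin{itemize}
\item[D1.] $f_u(e_{u,i})$ is the $i$th unit vector, and $b_{u,i}(u)=H>0$.
\item[D2.] If $u'\ne u$, then $b_{u,i}(u')=0$ or $f_{u'}(e_{u,i})=0$.
\item[D3.] The words have rank at most $a$ over $\mathbb Q$.
\end{itemize}
\end{definition}

The example is an $(11,1,11,2)$-design. A design restricts to any subset of $U$ with the same parameters. By D3, the words generate a free abelian group of rank at most $a$, whose image modulo an integer $n$ has at most $n^a$ elements. The following lemma is proved in Appendix~\ref{app:design}.

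\begin{lemma}\label{lem:main}
For every $\delta>0$ there are $c>0$ and an integer $q$ such that, for all sufficiently large $m$, there is an $(R,t,2^{\delta m},m!\,q^m)$-design on $\{0,1\}^m$ with $t\ge(1-2^{-cm})R$ and $\log_2R\le2^{\delta m}$.
\hfill$\square$
\end{lemma}

Let $2\le r<K$ be integers and $Q=K$, and let node $k$ reduce function $k$. Take a design with $|U|\ge2r$, and let $\Gamma\subseteq\Z_{H(K-1)}^U$ be the group generated by its words. Using least nonnegative residues, define the {\em symbol} of $z\in\Gamma$ in direction $u$ as
\[
\sigma_u(z)=\lfloor z(u)/H\rfloor\in\{0,\dots,K-2\}.
\]
Adding $\lambda b_{u,i}$ to $z$ increases $\sigma_u(z)$ by $\lambda$ modulo $K-1$. In particular, $\sigma_u$ takes all values equally often on $\Gamma$.

The files form $K$ equal batches, and each node is the sender of one batch. We describe a single batch. Divide the other $K-1$ nodes, the receivers, into at most $2r$ groups of size at most $\lfloor\frac{K-1}{r-1}\rfloor$. Assign a different direction to each group, and let $u_k$ be the direction of receiver $k$. Give receiver $k$ a set of symbols $A_k=\{\alpha_{k,1},\dots,\alpha_{k,r-1}\}$, so that the sets within a group are disjoint. List the symbols outside $A_k$ as $\beta_{k,1},\dots,\beta_{k,K-r}$. Differences of symbols are taken in $\Z$.

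\begin{itemize}
\item {\bf Map Phase:} The files of the batch are the triples $(z,i,j)\in\Gamma\times[t]\times[r-1]$. The sender maps all of them. Receiver $k$ maps those with $\sigma_{u_k}(z)\in A_k$.

\item {\bf Shuffle Phase:} Fix $z\in\Gamma$ and $l\in[K-r]$. Receiver $k$ is {\em served} if $\sigma_{u_k}(z)=\alpha_{k,j}$ for some $j$. In that case, for $i\in[t]$, let $X_{k,i}$ be the value of function $k$ on the file
\begin{equation}\label{eq:file}
\big(z+(\beta_{k,l}-\alpha_{k,j})b_{u_k,i},\ i,\ j\big).
\end{equation}
For each $(z,l)$, the sender multicasts the $RT$ bits of
\[
Y=\sum_{k\text{ served}}\ \sum_{i\in[t]}e_{u_k,i}\otimes X_{k,i}\ \in V\otimes\F^T.
\]

\item {\bf Reduce Phase:} A served receiver $k$ applies $f_{u_k}$ to the first factor of $Y$ and removes the terms of the other receivers. After all batches, it evaluates function $k$.
\end{itemize}

To verify decoding, let $k'\ne k$ be another served receiver. Then $u_{k'}\ne u_k$, because the sets within a group are disjoint. By D2, either $f_{u_k}$ annihilates the term of $X_{k',i}$, or $b_{u_{k'},i}(u_k)=0$. In the second case, the file of $X_{k',i}$ has the symbol $\sigma_{u_k}(z)\in A_k$ in direction $u_k$, so node $k$ knows $X_{k',i}$. By D1, what remains after the removal is $(X_{k,1},\dots,X_{k,t})$.

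Every request is served. Indeed, if $k$ does not store $(z',i,j)$, then $\sigma_{u_k}(z')=\beta_{k,l}$ for some $l$, and this file equals (\ref{eq:file}) for $z=z'-(\beta_{k,l}-\alpha_{k,j})b_{u_k,i}$.

\subsection{Achievable Computation and Communication Load}

\begin{theorem}\label{thm:1}
For every $\delta>0$ there are $c>0$ and $r_0$ such that, for all integers $K>r\ge r_0$, there is a scheme with $s=1$, computation load $r$, $Q=K$, $N\le K^{r^\delta}$ and
\begin{equation}\label{eq:thm1}
L\le\frac{1+r^{-c}}{r}\Big(1-\frac rK\Big).
\end{equation}
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
In the scheme above, a node stores its own batch and a fraction $\frac{r-1}{K-1}$ of each of the other $K-1$ batches. Hence $M=rN/K$. A batch has $(r-1)t|\Gamma|$ files and uses $(K-r)|\Gamma|RT$ bits, so
\[
L=\frac Rt\cdot\frac{1-r/K}{r-1},\qquad N\le K^2R\,(HK)^a.
\]
Apply Lemma~\ref{lem:main} with $\delta/2$ in place of $\delta$ and $m=\lceil\log_2 2r\rceil$, and call its constant $c_1$. Then $R/t\le(1-r^{-c_1})^{-1}$, which gives (\ref{eq:thm1}) for any $0<c<\min\{c_1,1\}$ and large $r$. Also $a$ and $\log_2R$ are at most $(4r)^{\delta/2}$, and $\log_2H=O(\log^2r)$. Thus
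\[
\log_KN\le2+\log_2R+a(1+\log_2H)\le r^\delta
\]
for large $r$, uniformly in $K$.
\end{IEEEproof}

\begin{corollary}\label{cor:1}
There is a sequence $\delta_r\to0$ such that, for $s=1$, all sufficiently large $r$ and all $K>r$, a load of at most $(1+\delta_r)L^*(r)$ is achievable with at most $K^{r^{\delta_r}}$ files.
\hfill$\square$
\end{corollary}

\begin{IEEEproof}
Choose $r_1<r_2<\cdots$ so that, for $r\ge r_j$, Theorem~\ref{thm:1} applies with $\delta=1/j$ and $r^{-c}\le1/j$. Put $\delta_r=1/j$ for $r_j\le r<r_{j+1}$.
\end{IEEEproof}

\section{Sublattice Computing Approach ($s=d$)}

When the outputs of one MapReduce round are the inputs of the next, each function must be reduced at several nodes. As in \cite{hc}, we take $r=s=d$ and $N=Q$, and we reduce function $j$ at the nodes that store file $j$. Such a node knows $v_{j',j}$ and needs $v_{j,j'}$. It is therefore enough to reveal $v_{j,j'}\oplus v_{j',j}$ to all nodes, for every pair $j,j'$. If the two files have a common node, as in \cite{tdes}, that node can send the sum. For large $K$, most pairs have none. We reveal many such sums at once, at a small extra cost.

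\subsection{An Example (3 Dimensions)}

Name each file by the nodes that store it, and consider the pairs $(123,456)$, $(125,436)$ and $(163,452)$. For the $p$th pair $(j,j')$, let $X_p=v_{j',j}$ and $X'_p=v_{j,j'}$. The transmissions are
\begin{align*}
\text{node 1: }&X_1\oplus X_2\oplus X_3,&\text{node 3: }&X_1\oplus X'_2\oplus X_3,\\
\text{node 4: }&X'_1\oplus X'_2\oplus X'_3,&\text{node 6: }&X'_1\oplus X'_2\oplus X_3.
\end{align*}
The first row reveals $X_2\oplus X_2'$, and the second reveals $X_3\oplus X_3'$. The first column then reveals $X_1\oplus X_1'$. Three sums thus cost four messages. In general, about $2d$ sums will share one extra message.

\subsection{General Scheme for $s=d$}

Let $K\ge d\ge3$ and label the nodes $0,\dots,K-1$. Take a design with $|U|=d-2$. Add two directions $\circ$ and $*$, and extend the words by zero. Let $b_*$ equal $H$ in direction $*$ and zero elsewhere, and let $b_{\rm all}$ equal $H$ in all $d$ directions. Let $\Gamma$ be the group generated modulo $HK$ by the words, $b_*$ and $b_{\rm all}$. Then $|\Gamma|\le(HK)^{a+2}$. The symbol $\sigma_u(z)=\lfloor z(u)/H\rfloor$ is now the label of a node.

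For each $z\in\Gamma$, choose a set $\Tc(z)$ of exactly $d$ nodes that contains all symbols of $z$. Translation by $b_{\rm all}$ increases every symbol by one modulo $K$ and has orbits of size $K$. We may therefore require $\Tc(z+b_{\rm all})=\Tc(z)+1$ modulo $K$. Every node then lies in a fraction $d/K$ of these sets.

Next we define $P=R+2(d-2)t$ maps $\pi_p:\Gamma^2\to\Gamma^2$, each with a vector $e_p\in V$. The first $R$ maps are the identity, and their vectors form a basis of $V$. For each $u\in U$ and $i\in[t]$, two further maps, both with the vector $e_{u,i}$, send $(z,z')$ to
\begin{align}
(z+\lambda b_{u,i},\,z'-\lambda b_*),&\quad\lambda=\sigma_*(z')-\sigma_u(z),\label{eq:A}\\
(z-\lambda b_*,\,z'+\lambda b_{u,i}),&\quad\lambda=\sigma_*(z)-\sigma_u(z'),\label{eq:B}
\end{align}
where $\lambda\in\Z$. Each of these maps exchanges the two symbols in its $\lambda$, so it is an involution. For a fixed $u$, let $\Ac_u$ and $\Bc_u$ be the sets of indices $p$ of the maps (\ref{eq:A}) and (\ref{eq:B}), respectively.

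Finally, let $n=2dP$. Divide the $dP(n+1)$ pairs $\alpha\le\beta$ in $[n]$ into $d(n+1)$ lists of the form $(\alpha_p,\beta_p)_{p\in[P]}$.

\begin{itemize}
\item {\bf Map Phase:} Files and functions are both indexed by $\Gamma\times[n]$. The nodes of $\Tc(z)$ map file $(z,\alpha)$ and are assigned function $(z,\alpha)$.

\item {\bf Shuffle Phase:} There is one round for each list and each $(z,z')\in\Gamma^2$. Write $\pi_p(z,z')=(z_p,z'_p)$, $j_p=(z_p,\alpha_p)$ and $j'_p=(z'_p,\beta_p)$. Put $X_p=v_{j'_p,j_p}$ and $X'_p=v_{j_p,j'_p}$. Nodes $\sigma_\circ(z)$ and $\sigma_\circ(z')$ send, respectively,
\[
Y=\sum_pe_p\otimes X_p,\qquad Y'=\sum_pe_p\otimes X'_p.
\]
For each $u\in U$, nodes $\sigma_u(z)$ and $\sigma_u(z')$ send, respectively,
\begin{align*}
Y_u&=\sum_{p\notin\Ac_u}f_u(e_p)\otimes X_p+\sum_{p\in\Ac_u}f_u(e_p)\otimes X'_p,\\
Y'_u&=\sum_{p\notin\Bc_u}f_u(e_p)\otimes X'_p+\sum_{p\in\Bc_u}f_u(e_p)\otimes X_p.
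\end{align*}

\item {\bf Reduce Phase:} Every node recovers all sums $X_p\oplus X'_p$, obtains its missing values, and evaluates its functions.
\end{itemize}

We first check that the messages can be formed. No map changes the coordinate $\circ$, which settles $Y$ and $Y'$. Consider $Y_u$. If $p\in\Ac_u$, then $\sigma_*(z'_p)=\sigma_u(z)$, so the sender stores $j'_p$. If $p\in\Ac_{u'}$ with $u'\ne u$, then D2 gives $f_u(e_p)=0$ or $z_p(u)=z(u)$. For all other $p$, the difference $z_p-z$ is a multiple of $b_*$, so $z_p(u)=z(u)$. Whenever $z_p(u)=z(u)$, the sender stores $j_p$. The case of $Y'_u$ is symmetric.

By D1, $Y_u+f_u(Y)$ consists of the sums $X_p\oplus X'_p$ with $p\in\Ac_u$, and $Y'_u+f_u(Y')$ consists of those with $p\in\Bc_u$. Removing their contributions from $Y+Y'$ reveals the remaining $R$ sums, whose vectors form a basis. Each $\pi_p$ is a bijection and every pair $\alpha\le\beta$ lies in a list, so every pair of files occurs in some round.

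\subsection{Achievable Computation and Communication Load}

\begin{theorem}\label{thm:2}
For every $\delta>0$ there are $c>0$ and $d_0$ such that, for all integers $K\ge d\ge d_0$, there is a scheme in which each file is stored at exactly $d$ nodes, $s=d$, $N=Q\le K^{d^\delta}$ and
\begin{equation}\label{eq:thm2}
L\le\frac12+\frac{1+d^{-c}}{4d-2}.
\end{equation}
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
There are $d(n+1)|\Gamma|^2$ rounds of $(P+R)T$ bits, and $N=Q=n|\Gamma|$. Since $n=2dP$ and $P\ge\max\{R,(2d-3)t\}$,
\begin{align*}
L&=\frac12\Big(1+\frac1n\Big)\Big(1+\frac RP\Big)\le\frac12+\frac R{2P}+\frac1n\\
&\le\frac12+\Big(1+\frac1d\Big)\frac{R/t}{4d-6}.
\end{align*}
Also $N\le4d^2R\,(HK)^{a+2}$. Use the design from the proof of Theorem~\ref{thm:1} with $r=d$, restricted to $d-2$ directions. The estimates given there yield both claims for large $d$.
\end{IEEEproof}

\section{Performance Analysis and Discussion}

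\subsection{The requirement of $N$ and $Q$}

If $K=xd$ with $x\ge2$, then $K\le x^{1+\log_2d}$. Applying Theorems~\ref{thm:1} and~\ref{thm:2} with $\delta/2$ therefore gives $N,Q\le x^{d^\delta}$ for large $d$ and every $x\ge2$. This replaces $x^d$ in \cite{hc,casc} and $x^{d-1}$ in \cite{kr}.

For $s=1$, such a reduction requires a different kind of shuffle. Formally, a scheme with $Q=K$ is {\em one-shot} if each transmission is an XOR of requested bits intended for distinct nodes, and each requested bit occurs in exactly one transmission. The sender must store all files involved, and each intended node must store the files of the other bits. Intermediate values may be split arbitrarily. The next theorem is proved in Appendix~\ref{app:oneshot}. A related bound for random placement appears in \cite{finite}.

\begin{theorem}\label{thm:3}
For all $r\ge1$ and $g>1$ there is $C>0$ such that every one-shot scheme with $K\ge2r$ nodes, each storing $rN/K$ files, and coding gain at least $g$ has $N\ge CK^{\lceil g\rceil}$.
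\hfill$\square$
\end{theorem}

Fix $\delta<1$ and a large $r$, and let $K\to\infty$. A one-shot scheme needs $\Omega(K^{r/(1+r^{-c})})$ files to reach (\ref{eq:thm1}). With at most $K^{r^\delta}$ files its coding gain is below $r^\delta+1$, whereas ours is at least $r/(1+r^{-c})$.

\subsection{Optimality}

For $s=1$, (\ref{eq:opt}) is a lower bound for any number of files \cite{li}. Thus Theorem~\ref{thm:1} and Corollary~\ref{cor:1} keep the asymptotic optimality of the hypercube scheme as $r\to\infty$.

For $s=d$, the load in \cite[Theorem~2]{hc} can be written as
\[
L_{\rm hc}=\frac{\Pr[G=1]}{d-1}+\sum_{\gamma=2}^d\Pr[G=\gamma]\,\frac{\gamma}{2\gamma-1},
\]
where $G$ is binomial with parameters $d$ and $1-1/x$. For $x\ge2$ we have $\Pr[G\le1]\le(d+1)2^{-d}$, so $L_{\rm hc}\ge\frac d{2d-1}-(d+1)2^{-d}$. Hence (\ref{eq:thm2}) is at most $L_{\rm hc}+O(d^{-1-c})$, uniformly in $x$.

To compare with arbitrary schemes, we use the converse of Krishnan {\em et al.} \cite{umbrella}, which extends that of \cite{li}. It states that, for independent uniform bits, the number of transmitted bits is at least $\sum\gamma/(\gamma+\nu-1)$. The sum is over the requested bits, $\nu$ is the number of nodes that hold the bit, and $\gamma$ is the number of other nodes that request it.

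\begin{corollary}
Let $s=d$ and $K\ge d^3$. Every scheme in our model that stores each file at exactly $d$ nodes has $L\ge\frac12+\frac{1-2/d}{4d-2}$. In this class, Theorem~\ref{thm:2} therefore minimizes $L-\frac12$ up to a factor $1+o(1)$ as $d\to\infty$.
\hfill$\square$
\end{corollary}

\begin{IEEEproof}
Here $\nu=d$ and $\gamma\le d$, so each term is at least $\gamma/(2d-1)$. Every node misses a fraction $1-d/K$ of the files, so the mean of $\gamma$ over all $QNT$ bits is $d(1-d/K)\ge d-1/d$. Thus $L\ge(d-1/d)/(2d-1)$.
\end{IEEEproof}

When $K$ is small compared with $d^2$, the schemes of \cite{casc,tdes} can have a smaller load than (\ref{eq:thm2}). Our proof also gives a very small $c$ and very large $r_0$ and $d_0$. It remains open whether an exponent polylogarithmic in $r$ suffices for an asymptotically optimal load when $s=1$.

\appendices

\section{Proof of Lemma~\ref{lem:main}}\label{app:design}

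To construct a design, it suffices to check a weaker form of D1: the map $f_u$ may take values in any space as long as the $f_u(e_{u,i})$, $i\in[t]$, are linearly independent, and $b_{u,i}(u)$ may be any positive divisor of $H$. Composing $f_u$ with a linear map and rescaling the words then gives D1 and preserves D2 and D3.

Fix a power of two $q\ge8$. Put $\tau=2^{-q}$ and $\delta_0=h(2/q)$, where $h$ is the binary entropy function. We first build a design with small rank and $t/R=\tau$, and then raise $t/R$ towards one.

\subsection{A Design with Small Rank}

The words below are polynomials of the Frankl--Wilson type \cite{fw}. As in interference alignment \cite{cj}, the code uses spaces of polynomials whose dimension grows slowly with the degree.

\begin{lemma}\label{lem:base}
For every $\ell\ge1$ there is, for some $t_0\ge1$, a $(2^qt_0,\,t_0,\,2^{\delta_0\ell},\,\ell!\,q^\ell)$-design on $\{0,1\}^\ell$.
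\hfill$\square$
\end{lemma}

\begin{IEEEproof}
Let $E(n,D)$ be the set of $\alpha\in\{0,\dots,q-1\}^n$ with coordinate sum $|\alpha|\le D$. Put $A(D)=|E(\ell,D)|$ and $t_0=A(\ell)$. We claim that
\begin{equation}\label{eq:growth}
(D+1)A(D+1)\le(D+\ell+1)A(D).
\end{equation}
Append a nonnegative slack coordinate to the members of $E(\ell,D+1)$ and $E(\ell,D)$, so that their sums are exactly $D+1$ and $D$. The left side is the sum of $\alpha_j$ over all members $\alpha$ of the first set and all $j$. The right side is the sum of $\alpha'_j+1$ over all members $\alpha'$ of the second set and all $j$. Lowering $\alpha_j$ by one maps the nonzero terms on the left injectively to equal terms on the right. This proves (\ref{eq:growth}). Thus $A(D+1)\le2A(D)$ for $D\ge\ell$, and
\begin{equation}\label{eq:dim}
|E(\ell+1,\ell+q-1)|=\sum_{j=0}^{q-1}A(\ell+j)\le2^qt_0.
\end{equation}

{\em The space.} Let $B_\alpha(y)=\prod_j\binom{y_j}{\alpha_j}$, and let $\Delta_j$ be the forward difference in $y_j$. An integer-valued polynomial $F$ of total degree at most $D$ on $\Z^n$ has the Newton expansion $F=\sum_{|\alpha|\le D}(\Delta^\alpha F)(0)B_\alpha$. Since $q$ is a power of two, $\Delta_j^q$ agrees modulo $2$ with the difference of step $q$. This has two consequences. First, if all $\alpha_j<q$, then $B_\alpha\bmod2$ is $q$-periodic in every variable. Second, if $F\bmod2$ is $q$-periodic in every variable, then it is a combination of the $B_\alpha\bmod2$ with $\alpha\in E(n,D)$.

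Let $\mathcal P$ be the span of the functions $B_\alpha\bmod2$ on $\Z^{\ell+1}$, for $\alpha\in E(\ell+1,\ell+q-1)$. Let $V$ be its dual space. By (\ref{eq:dim}), $\dim V\le2^qt_0$. At the end we add unused coordinates to obtain equality.

{\em The code.} For $y=(y_0,\dots,y_\ell)$ write $y[u]=y_0+\sum_{j\ge1}y_ju_j$. For $u\in\{0,1\}^\ell$ and $\alpha\in E(\ell,\ell)$, define $y^{u,\alpha}\in\Z^{\ell+1}$ by
\[
y^{u,\alpha}[u']=\sum_{j=1}^\ell(\alpha_j+1)\,|u'_j-u_j|,\qquad u'\in\{0,1\}^\ell.
\]
Its $j$th coordinate, for $j\ge1$, is $(1-2u_j)(\alpha_j+1)$. Let $e_{u,\alpha}\in V$ be evaluation at $y^{u,\alpha}$. For $\beta\in E(\ell,\ell)$, put
\[
F_{u,\beta}(y)=\binom{y[u]-1}{q-1}\prod_{j=1}^\ell\binom{(1-2u_j)y_j-1}{\beta_j}\bmod2.
\]
This function is $q$-periodic and comes from an integer-valued polynomial of degree at most $\ell+q-1$, so it lies in $\mathcal P$. Its first factor is odd exactly when $q$ divides $y[u]$, as the values $y[u]=1,\dots,q$ show. Define $f_u(e)=(e(F_{u,\beta}))_\beta$. The matrix with entries $F_{u,\beta}(y^{u,\alpha})=B_\beta(\alpha)\bmod2$ is unitriangular when the indices are ordered by coordinate sum. Hence the $f_u(e_{u,\alpha})$ are independent.

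{\em The words.} With $\Lambda=\lfloor2\ell/q\rfloor$, let
\[
b_{u,\alpha}(u')=\prod_{j=1}^\Lambda\big(jq-y^{u,\alpha}[u']\big).
\]
Then $b_{u,\alpha}(u)=\Lambda!\,q^\Lambda$ divides $\ell!\,q^\ell$. For $u'\ne u$ we have $1\le y^{u,\alpha}[u']\le2\ell$. If $q$ divides this number, then $b_{u,\alpha}(u')=0$. Otherwise $f_{u'}(e_{u,\alpha})=0$. This is D2. The words are polynomials of degree at most $\Lambda$ on $\{0,1\}^\ell$, so their rank is at most $\sum_{j\le\Lambda}\binom\ell j\le2^{\delta_0\ell}$.
\end{IEEEproof}

\subsection{Amplification}

Call $\delta$ {\em attainable} if the conclusion of Lemma~\ref{lem:main} holds for it with our fixed $q$. The value $1$ is attainable: take $R=t=1$, let $f_u$ be the identity, and let $b_{u,1}$ be supported on $u$.

Products were used to amplify index coding gaps in \cite{bkl}. Here a plain tensor power would make $t/R$ smaller. We therefore use the words of Lemma~\ref{lem:base} on only about a fraction $\tau$ of the factors, and treat the other factors recursively.

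\begin{lemma}\label{lem:amp}
If $\delta\in(\delta_0,1]$ is attainable, then so is $\delta'=\delta-\tau(\delta-\delta_0)/2$.
\hfill$\square$
\end{lemma}

\begin{IEEEproof}
Let $c$ be the constant for $\delta$. Put $\gamma=\tau(\delta-\delta_0)/16$, so that $\delta'=\delta-8\gamma$. Fix an integer $\ell\ge\max\{4/c,1/\gamma\}$, and mark the design of Lemma~\ref{lem:base} by a superscript $0$. Let $m$ be large and $J=\lfloor m/\ell\rfloor$. Split $u\in\{0,1\}^m$ into blocks $u_1,\dots,u_J$ of $\ell$ bits and fewer than $\ell$ remaining bits.

Call $I\subseteq[J]$ {\em typical} if $\big||I|-\tau J\big|\le\gamma J$. Let $u_{-I}$ consist of the $m_I=m-\ell|I|$ bits outside the blocks in $I$. For typical $I$ we have $m_I\ge m/2$. For each such $I$, take a design on $\{0,1\}^{m_I}$ given by the attainability of $\delta$, and mark it by a superscript $I$.

Choose a coloring $\chi$ of $\{0,1\}^m$ in which two distinct points have different colors whenever they agree outside a set of at most $2\gamma J$ blocks. Greedy coloring uses at most $2^J2^{2\gamma J\ell}\le2^{3\gamma m}$ colors.

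{\em The code.} For $w\in\{0,1\}^\ell$, the vectors $e^0_{w,i}$, which we call {\em active}, together with a basis of $\ker f^0_w$, form a basis of $V^0$. A fraction $\tau$ of this basis is active. The bases for $u_1,\dots,u_J$ give a product basis $\mathcal E_u$ of $W=(V^0)^{\otimes J}$. For $e\in\mathcal E_u$, let $I(e)$ be the set of positions of its active factors. Let $\Pi_u:W\to W$ fix each $e\in\mathcal E_u$ with $I(e)$ typical, and annihilate the other basis vectors. Expanding in $\mathcal E_u$ gives the following property.

\smallskip
\noindent$(\star)$ If the $j$th factor of a pure tensor lies outside $\ker f^0_{u_j}$ for fewer than $(\tau-\gamma)J$ indices $j$, then $\Pi_u$ annihilates the tensor.
\smallskip

With products taken over all typical $I$, define
\[
V=W\otimes\bigotimes_IV^I,\qquad f_u=\Pi_u\otimes\bigotimes_If^I_{u_{-I}}.
\]
The vectors attached to $u$ are all tensors
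\begin{equation}\label{eq:vec}
e\otimes\bigotimes_Ie^I_{u_{-I},\,i_I},
\end{equation}
where $e\in\mathcal E_u$, $I(e)$ is typical, and the indices $i_I$ are arbitrary. Their images under $f_u$ are independent, and their number $t$ does not depend on $u$. By Hoeffding's inequality and the choice of $\ell$,
\[
1-\frac tR\le2\exp(-2\gamma^2J)+2^J2^{-cm/2}\le2^{-c'm}
\]
for some $c'>0$ and all large $m$.

{\em The words.} Consider a vector (\ref{eq:vec}). Now let $I=I(e)$, and let $e^0_{u_j,i_j}$, $j\in I$, be the active factors of $e$. Its word is
\[
b(u')=\mathbf 1[\chi(u')=\chi(u)]\;b^I_{u_{-I},i_I}(u'_{-I})\prod_{j\in I}b^0_{u_j,i_j}(u'_j).
\]
The value $b(u)=m_I!\,(\ell!)^{|I|}q^m$ divides $m!\,q^m$.

To prove D2, let $u'\ne u$ and $b(u')\ne0$. If $u'_{-I}\ne u_{-I}$, then D2 for the design indexed by $I$ shows that $f^I_{u'_{-I}}$ annihilates the corresponding factor of (\ref{eq:vec}).

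Otherwise $u$ and $u'$ differ only in blocks of $I$. They have the same color, so they differ in more than $2\gamma J$ of these blocks. In each block $j$ where they differ, D2 for the base design puts the $j$th factor of $e$ in $\ker f^0_{u'_j}$. For $j\notin I$, the $j$th factor lies in $\ker f^0_{u_j}=\ker f^0_{u'_j}$. Fewer than $|I|-2\gamma J\le(\tau-\gamma)J$ factors remain, so $\Pi_{u'}e=0$ by $(\star)$. In both cases $f_{u'}$ annihilates (\ref{eq:vec}).

{\em The parameters.} For a fixed color and a fixed typical $I$, the words lie in a space of dimension at most $2^{\delta m_I+\delta_0\ell|I|}$. For large $m$ we have $\ell|I|\ge(\tau-2\gamma)m$, so
\[
\delta m_I+\delta_0\ell|I|=\delta m-(\delta-\delta_0)\ell|I|\le(\delta-14\gamma)m.
\]
There are at most $2^{3\gamma m}$ colors and $2^J\le2^{\gamma m}$ sets $I$. The rank of all words is therefore at most $2^{(\delta-10\gamma)m}\le2^{\delta'm}$. The same estimate gives
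\[
\log_2R\le J\log_2(2^qt_0)+2^{\gamma m}2^{(\delta-14\gamma)m}\le2^{\delta'm}
\]
for large $m$.
\end{IEEEproof}

To finish the proof of Lemma~\ref{lem:main}, choose $q$ with $\delta_0=h(2/q)<\delta$. Starting from $1$, $n$ applications of Lemma~\ref{lem:amp} show that $\delta_0+(1-\tau/2)^n(1-\delta_0)$ is attainable. For some $n$ this number is below $\delta$, so $\delta$ is attainable.

\section{Proof of Theorem~\ref{thm:3}}\label{app:oneshot}

Put $n=\lceil g\rceil$, $\kappa=1-(n-1)/g>0$ and $D=4r/\kappa$. There are $B=(K-r)NT\ge KNT/2$ requested bits and at most $B/g$ transmissions. Call a file {\em light} if at most $D$ nodes store it, and call its requested bits light as well. At most $\kappa N/4$ files are not light, and they account for at most $\kappa B/2$ requested bits.

Call a transmission {\em rich} if it contains at least $n$ light bits. The other transmissions contain at most $(n-1)B/g=(1-\kappa)B$ light bits, so the rich ones contain at least $\kappa B/2$. A rich transmission has at most $D$ bits, since the file of a light bit is stored at the sender and at all other intended nodes. Hence some node sends at least $\kappa B/(2DK)\ge MKT/D^2$ rich transmissions. Keep only these, and mark $n$ light bits in each.

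A {\em face} of such a transmission is a pair consisting of the file of one marked bit and the set of intended nodes of the other $n-1$ marked bits. The sender and these nodes all store that file, so there are at most $MD^{n-1}$ distinct faces. Let $\theta=1/(2D^{n+1})$. As long as some face occurs in a positive number, less than $\theta KT$, of the remaining transmissions, delete those transmissions. At most $MKT/(2D^2)$ are deleted in total, so some survive.

Let $\mathcal H$ be the family of $n$-sets of nodes for which the marked bits of a surviving transmission are intended. A node requests at most $T$ bits from one file, and every surviving face occurs at least $\theta KT$ times. Hence, for $S\in\mathcal H$ and $k\in S$, there are at least $\theta K$ nodes $k'$ with $(S\setminus\{k\})\cup\{k'\}\in\mathcal H$.

Order one member of $\mathcal H$ and replace its first $n-1$ entries in turn. This produces at least $(\theta K)^{n-1}$ ordered $(n-1)$-tuples. The nodes of each tuple store a common light file of the sender, so there are at most $MD^{n-1}$ such tuples. Thus $M\ge(\theta K/D)^{n-1}$, and
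\[
N=\frac{MK}r\ge\frac1r\Big(\frac\theta D\Big)^{n-1}K^n.
\]

\begin{thebibliography}{99}

\bibitem{dean} J.~Dean and S.~Ghemawat, ``MapReduce: Simplified data processing on large clusters,'' {\em Commun. ACM}, vol.~51, no.~1, 2008.

\bibitem{li} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' {\em IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018.

\bibitem{hc} N.~Woolsey, R.-R. Chen, and M.~Ji, ``A new combinatorial design of coded distributed computing,'' arXiv:1802.03870, 2018.

\bibitem{kr} K.~Konstantinidis and A.~Ramamoorthy, ``Resolvable designs for speeding up distributed computing,'' arXiv:1908.05666, 2019.

\bibitem{pda} Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement delivery array design in centralized coded caching scheme,'' arXiv:1510.05064, 2015.

\bibitem{tang} L.~Tang and A.~Ramamoorthy, ``Coded caching schemes with reduced subpacketization from linear block codes,'' arXiv:1706.00101, 2017.

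\bibitem{rs} K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa-Szem\'eredi graphs,'' arXiv:1701.07115, 2017.

\bibitem{pt} X.~Zhang, G.~Caire, and M.~Ji, ``Taming subpacketization without sacrificing communication: A packet type-based framework for D2D coded caching,'' arXiv:2602.12220, 2026.

\bibitem{finite} K.~Shanmugam, M.~Ji, A.~M. Tulino, J.~Llorca, and A.~G. Dimakis, ``Finite length analysis of caching-aided coded multicasting,'' arXiv:1508.05175, 2015.

\bibitem{fixed} M.~Cheng, Y.~Huang, Y.~Wu, and J.~Wang, ``Fundamental limits of coded caching with fixed subpacketization,'' arXiv:2510.22145, 2025.

\bibitem{casc} N.~Woolsey, R.-R. Chen, and M.~Ji, ``A combinatorial design for cascaded coded distributed computing on general networks,'' arXiv:2008.00581, 2020.

\bibitem{tdes} M.~Cheng, Y.~Wu, X.~Li, and D.~Wu, ``Asymptotically optimal coded distributed computing via combinatorial designs,'' arXiv:2302.05826, 2023.

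\bibitem{nagy} Z.~Nagy, ``A certain constructive estimate of the Ramsey number'' (in Hungarian), {\em Mat. Lapok}, vol.~23, 1972.

\bibitem{fw} P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric consequences,'' {\em Combinatorica}, vol.~1, no.~4, 1981.

\bibitem{alon} N.~Alon, ``The Shannon capacity of a union,'' {\em Combinatorica}, vol.~18, no.~3, 1998.

\bibitem{ls} E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear optimum,'' {\em IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.

\bibitem{fischer} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky, ``Monotonicity testing over general poset domains,'' in {\em Proc. ACM STOC}, 2002.

\bibitem{yapar} \c{C}.~Yapar, K.~Wan, R.~F. Schaefer, and G.~Caire, ``On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery,'' {\em IEEE Trans. Commun.}, vol.~67, no.~12, 2019.

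\bibitem{umbrella} P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' {\em Entropy}, vol.~23, no.~8, 2021.

\bibitem{cj} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' {\em IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.

\bibitem{bkl} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in {\em Proc. IEEE FOCS}, 2011.

\end{thebibliography}

\end{document}
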